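\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FT}{\mathcal{FT}_{\le\mathfrak{r}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Best approximation in tree-based tensor formats:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Falc\'o, Hackbusch and Nouy state that the tensors of bounded tree-based rank
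form a weakly closed subset of a reflexive Banach tensor space, so that best
approximations exist, if the norm at each interior vertex of the tree dominates
the injective norm of its sons. We give a short argument based on the minors of
scalar matrices. If ranks are taken in the completed space, it proves the
statement with no further assumption. For the set of algebraic tensors, which
is the literal reading, we show that the statement is false, even in a Hilbert
space. For that set the same argument gives a necessary and sufficient
condition for weak closedness. The condition holds whenever the factors are
complete and the elementary functionals separate the points of the completed
space.

\medskip\noindent
\textbf{Keywords} Tensor spaces $\cdot$ Tree-based rank $\cdot$ Weak closedness
$\cdot$ Best approximation

\noindent
\textbf{Mathematics Subject Classification} 15A69 $\cdot$ 46B28 $\cdot$ 41A65
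\end{abstract}

\section{Introduction}

Many numerical methods for problems in high dimension minimise a distance over
a set of low-rank tensors, and so they depend on the existence of a minimiser;
see \cite{Hackbusch} for background. For the Tucker, hierarchical and tensor
train formats in Banach spaces, this question was studied by Falc\'o and
Hackbusch \cite{FH}. Falc\'o, Hackbusch and Nouy \cite{FHN} consider an
arbitrary dimension partition tree with a norm at each vertex. Their main
result, \cite[Theorem~5]{FHN}, asserts weak closedness and the existence of
best approximations in a reflexive tensor space, when each interior norm
dominates the injective norm of the sons.

The proof in \cite{FHN} first identifies the iterated completions along the
tree and characterises the minimal subspace of a son through that of its
father. It then extends minimal subspaces to the completion, and adapts from
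\cite{FH} a weak convergence lemma, a semicontinuity theorem and the concluding
argument.

We use only the numbers $(\varphi_1\otimes\cdots\otimes\varphi_d)(\bv)$, where
$\varphi_j$ is a continuous functional on the $j$-th factor. Each vertex
arranges these numbers in a matrix, and the rank bound says that certain minors
vanish. Minors are weakly continuous. It remains to recognise an algebraic
tensor from these numbers, which is a matter of linear algebra.

This last step needs a hypothesis that is missing from \cite{FHN}, because a
non-zero element of the completion can be annihilated by all elementary
functionals. Read literally, \cite[Theorem~5]{FHN} is false
(Example~\ref{ex:trace}). Theorem~\ref{thm:main}(a) below determines exactly
when its conclusion holds; it is enough that the factors be complete and that
no such element exist. Theorem~\ref{thm:main}(b) proves the conclusion under
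the original hypotheses alone, for the set defined by the extended minimal
subspaces of \cite{FHN}.

The use of minors is not new. It is classical in finite dimension, and a
determinant also underlies the semicontinuity argument of \cite{FH,Hackbusch}.
Closest to our proof is that of Petitjean
\cite[Lemma~1.1 and Proposition~1.2]{Petitjean}. He shows with $2\times2$
minors that the elementary tensors are weakly closed in the projective tensor
product of two Banach spaces, one of which has the approximation property. That
property serves there to make the elementary functionals separate points.
Vandermeulen \cite[Corollary~30]{Vandermeulen} extends the result to rank at
most $k$, and a related separation hypothesis appears in
\cite[Theorem~2.3]{GGMR}. What we add is the reduction of the tree-based
theorem, for any number of factors, to an argument of this kind, together with
the correction of its statement. No result of these papers is used in the
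proofs.

Section~\ref{sec:alg} describes algebraic tensors and their ranks by scalar
matrices. Section~\ref{sec:top} extends these matrices to the completion.
Section~\ref{sec:best} contains the counterexample and the main theorem.

\section{Algebraic tensors and their matricisations}\label{sec:alg}

\subsection{Definitions and notation}

Let $D=\{1,\dots,d\}$ with $d\ge2$, and let $V_j$, $j\in D$, be normed spaces
with topological duals $V_j^*$. We regard $V_j$ as a subspace of $V_j^{**}$.
Scalars are real; the proof of Theorem~\ref{thm:main} is the same over
$\mathbb{C}$. For $\emptyset\ne\alpha\subset D$, let
$\V_\alpha={}_a\bigotimes_{j\in\alpha}V_j$ be the algebraic tensor product, and
put $\alpha^c=D\setminus\alpha$. For $\alpha\neq D$, the \emph{minimal
subspace} $U_\alpha^{\min}(\bu)$ of $\bu\in\V_D$ is the smallest subspace
$U\subset\V_\alpha$ with $\bu\in U\otimes_a\V_{\alpha^c}$. To find it, write
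\begin{equation}\label{eq:rep}
\bu=\sum_{i=1}^s x_i\otimes y_i,\qquad x_i\in\V_\alpha,\quad
y_i\in\V_{\alpha^c},
\end{equation}
with $s$ minimal. Both families are then linearly independent, and contraction
with linear forms dual to the $y_i$ shows that
$U_\alpha^{\min}(\bu)=\spn\{x_1,\dots,x_s\}$.

\begin{definition}
A \emph{dimension partition tree} $T_D$ is a tree of non-empty subsets of $D$,
with root $D$ and the singletons as leaves, in which the set $S(\alpha)$ of
sons of an interior vertex $\alpha$ partitions $\alpha$ into at least two
parts. For a tuple $\mathfrak r=(r_\alpha)_{\alpha\in T_D}$ of positive
integers, put
\[
\FT(\V_D)=\{\bu\in\V_D:\ \dim U_\alpha^{\min}(\bu)\le r_\alpha
\text{ for all }\alpha\in T_D\setminus\{D\}\}.
\]
\end{definition}

The root counts as an interior vertex. It imposes no rank condition, since
$U_D^{\min}(\bu)=\spn\{\bu\}$ by convention. We fix $T_D$ and $\mathfrak r$
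from now on.

\subsection{Tensors as multilinear forms}

Put $\Phi_\alpha=\prod_{j\in\alpha}V_j^*$. Each $\bw\in\V_\alpha$ defines the
multilinear form
\[
\widehat\bw(\varphi)=\Big(\bigotimes_{j\in\alpha}\varphi_j\Big)(\bw),
\qquad\varphi\in\Phi_\alpha .
\]
For a multilinear form $f$ on $\Phi_D$ and $\emptyset\ne\alpha\subsetneq D$,
consider the matrix
\[
\M_\alpha(f)=\big(f(\varphi,\psi)\big)_{\varphi\in\Phi_\alpha,\
\psi\in\Phi_{\alpha^c}} .
\]
The \emph{rank} of a matrix with arbitrary index sets is the dimension of the
span of its columns. The columns of $\M_j(f):=\M_{\{j\}}(f)$ are linear forms
on $V_j^*$. They belong to $V_j$ when $f=\widehat\bu$ with $\bu\in\V_D$, as one
sees on elementary tensors.

\begin{proposition}\label{prop:alg}
\leavevmode
\begin{enumerate}
\item[(a)] Let $f$ be a multilinear form on $\Phi_D$ such that, for each $j$,
the columns of $\M_j(f)$ span a finite-dimensional subspace of $V_j$. Then
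$f=\widehat\bu$ for some $\bu\in\V_D$.
\item[(b)] The map $\bu\mapsto\widehat\bu$ is injective on $\V_D$, and
$\rank\M_\alpha(\widehat\bu)=\dim U_\alpha^{\min}(\bu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $U_j\subset V_j$ be finite-dimensional subspaces. Then
${}_a\bigotimes_jU_j$ is canonically the space of multilinear forms on
$\prod_jU_j^*$, and $U_j^*=V_j^*/U_j^\perp$ by the Hahn--Banach theorem. Hence
$\bu\mapsto\widehat\bu$ maps ${}_a\bigotimes_jU_j$ bijectively onto the
multilinear forms on $\Phi_D$ that vanish whenever some $\varphi_j$ lies in
$U_j^\perp$. Taking for $U_j$ the column space of $\M_j(f)$ gives (a).

Every algebraic tensor lies in some ${}_a\bigotimes_jU_j$. This gives
injectivity on $\V_D$, and likewise on each $\V_\alpha$. So for the
representation \eqref{eq:rep} both families $(\widehat x_i)$ and
$(\widehat y_i)$ are linearly independent. In particular, the vectors
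$(\widehat y_i(\psi))_{i=1}^s$, $\psi\in\Phi_{\alpha^c}$, span $\R^s$. The
columns $\sum_i\widehat y_i(\psi)\,\widehat x_i$ of $\M_\alpha(\widehat\bu)$
therefore span a space of dimension $s$.
\end{proof}

\section{Topological tensors and their matricisations}\label{sec:top}

Let each $\V_\alpha$, $\alpha\in T_D$, carry a norm $\|\cdot\|_\alpha$, the
given one at the leaves, and let $\X_\alpha$ be its completion. Functionals are
measured in the dual norms, and $\X_\alpha^*=\V_\alpha^*$. The hypothesis
$\|\cdot\|_\alpha\gtrsim\|\cdot\|_{\vee(S(\alpha))}$ of \cite{FHN} provides a
constant $c$ such that, at every interior vertex $\alpha$,
\begin{equation}\label{eq:V}
\Big|\Big(\bigotimes_{\beta\in S(\alpha)}\psi_\beta\Big)(\bw)\Big|
\le c\,\|\bw\|_\alpha\prod_{\beta\in S(\alpha)}\|\psi_\beta\|
\qquad(\bw\in\V_\alpha,\ \psi_\beta\in\V_\beta^*).
\end{equation}
We assume \eqref{eq:V} throughout this section.

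\begin{lemma}\label{lem:ext}
For each $\alpha\in T_D$ there is a constant $C_\alpha$ such that
\begin{equation}\label{eq:leaf}
|\widehat\bw(\varphi)|\le C_\alpha\|\bw\|_\alpha\prod_{j\in\alpha}\|\varphi_j\|
\qquad(\bw\in\V_\alpha,\ \varphi\in\Phi_\alpha).
\end{equation}
Hence the multilinear form $\widehat\bv$ is defined by continuity for all
$\bv\in\X_D$, and it satisfies the same bound. If $V_j$ is complete, the
columns of $\M_j(\widehat\bv)$ belong to $V_j$.
\end{lemma}

\begin{proof}
At a leaf, take $C_\alpha=1$. If \eqref{eq:leaf} holds at the sons of $\alpha$,
then \eqref{eq:V} with $\psi_\beta=\bigotimes_{j\in\beta}\varphi_j$ gives it at
$\alpha$, with $C_\alpha=c\prod_{\beta\in S(\alpha)}C_\beta$.

For the last claim, let $\bv_n\in\V_D$ tend to $\bv$ in norm. By
\eqref{eq:leaf}, each column of $\M_j(\widehat\bv)$ is the norm limit in
$V_j^{**}$ of the corresponding columns of $\M_j(\widehat\bv_n)$. These lie in
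the closed subspace $V_j$.
\end{proof}

\begin{definition}
We call $\X_D$ \emph{separated} if $\bv\mapsto\widehat\bv$ is injective on
$\X_D$, that is, if the elementary functionals separate its points.
\end{definition}

Equivalently, the canonical map from $\X_D$ to the completed injective tensor
product of the $V_j$ is one-to-one.

\begin{example}
The space $\X_D$ is separated if $\|\cdot\|_D$ is the injective norm. It is
separated for the canonical norm on a tensor product of Hilbert spaces, where
$\widehat\bv=0$ means that $\bv$ is orthogonal to all elementary tensors.
Finally, let $I_j$ be open intervals, and suppose that $V_j$ and $\X_D$ are
continuously embedded in $L^1_{\rm loc}(I_j)$ and
$L^1_{\rm loc}(I_1\times\dots\times I_d)$, with $\otimes$ the usual product of
functions. Then $\X_D$ is separated, because a locally integrable function
that annihilates all products of test functions is zero. This covers the
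Lebesgue and Sobolev spaces for which \eqref{eq:V} holds.
\end{example}

We now recall from \cite[Section~4]{FHN} the minimal subspaces of an element of
$\X_D$. They are needed only for part (b) of Theorem~\ref{thm:main}. For
$\beta\in S(\alpha)$ and $\psi_\gamma\in\V_\gamma^*$, the contraction
\[
id_\beta\otimes\bigotimes_{\gamma\in S(\alpha)\setminus\{\beta\}}\psi_\gamma:
\ \V_\alpha\to\V_\beta
\]
is bounded: take the supremum over $\|\psi_\beta\|\le1$ in \eqref{eq:V}. It
therefore extends to a bounded map $\X_\alpha\to\X_\beta$.

\begin{definition}
For $\alpha\in T_D\setminus\{D\}$, let $\mathcal A_\alpha$ be the set of maps
$\X_D\to\X_\alpha$ obtained by composing such contractions along the path from
$D$ to $\alpha$. For $\bv\in\X_D$, put
$U_\alpha^{\min}(\bv)=\spn\{A\bv:A\in\mathcal A_\alpha\}$, and let
\[
\FT(\X_D)=\{\bv\in\X_D:\ \dim U_\alpha^{\min}(\bv)\le r_\alpha
\text{ for all }\alpha\in T_D\setminus\{D\}\}.
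\]
\end{definition}

On $\V_D$ this agrees with the earlier definition. Indeed, for $\bu$ as in
\eqref{eq:rep}, every $A\bu$ is a combination of the $x_i$. By \eqref{eq:leaf},
all the combinations $\sum_i\widehat y_i(\psi)x_i$ with
$\psi\in\Phi_{\alpha^c}$ occur, and their coefficient vectors span $\R^s$. Thus
$\FT(\V_D)=\FT(\X_D)\cap\V_D$.

\section{On the existence of best approximations}\label{sec:best}

\subsection{The earlier statement}

In our notation, \cite[Theorem~5]{FHN} asserts that if \eqref{eq:V} holds and
$\X_D$ is reflexive, then $\FT(\V_D)$ is weakly closed in $\X_D$ and contains a
best approximation of every $\bv\in\X_D$. The two examples below show that this
can fail without separation, and that it can fail without completeness of the
factors. In both, the tensor product map is continuous, as the discussion in
\cite{FHN} also requires. They play no part in the proof of
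Theorem~\ref{thm:main}.

\begin{example}\label{ex:trace}
Let $d=2$, let $V_1=V_2=\ell^2$ with canonical basis $(e_n)$, and let all
$r_\alpha=1$. Then $\FT(\V_D)$ is the set of elementary tensors. Let
$\mathrm{HS}$ be the space of Hilbert--Schmidt matrices, let $\tr$ be the
linear form on $\V_D$ with $\tr(x\otimes y)=\langle x,y\rangle$, and put
\[
\|\bu\|_D^2=\|\bu\|_{\rm HS}^2+(\tr\bu)^2 .
\]
This norm satisfies \eqref{eq:V} with $c=1$, and
$\|x\otimes y\|_D\le\sqrt2\,\|x\|\,\|y\|$.

The map $\bu\mapsto(\bu,\tr\bu)$ is an isometry into the Hilbert space
$\mathrm{HS}\oplus\R$. Its range is dense, because $\V_D$ is dense in
$\mathrm{HS}$ and the image of $\frac1n\sum_{k\le n}e_k\otimes e_k$ tends to
$(0,1)$. So $\X_D=\mathrm{HS}\oplus\R$, which is reflexive. In this space
\[
(e_n\otimes e_n,1)\rightharpoonup(0,1)\notin\V_D .
\]
Hence $\FT(\V_D)$ is not weakly closed, even sequentially.

Best approximations also fail to exist. Let
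$K=\operatorname{diag}(1,\frac12,\frac13,\dots)\in\mathrm{HS}$ and
$\bv=(-K,2)$. Write an elementary tensor as $\bu=x\otimes y$ with
$\|x\|=\|y\|$, and put $p=\frac12(x+y)$, $q=\frac12(x-y)$, $s=\|p\|^2$ and
$t=\|q\|^2$. Then
\[
\|\bu\|_{\rm HS}=s+t,\qquad \tr\bu=s-t,\qquad
\langle K,\bu\rangle_{\rm HS}=\langle Kp,p\rangle-\langle Kq,q\rangle .
\]
Expanding $\|\bv-\bu\|_D^2=\|K+\bu\|_{\rm HS}^2+(2-\tr\bu)^2$ gives
\[
\|\bv-\bu\|_D^2-\big(\|K\|_{\rm HS}^2+2\big)
=2\big[(s-1)^2+\langle Kp,p\rangle\big]
+2\big[t^2+2t-\langle Kq,q\rangle\big].
\]
The first bracket is strictly positive, since $\langle Kp,p\rangle=0$ forces
$s=0$. The second is non-negative, since $\langle Kq,q\rangle\le t$. For
$\bu=e_n\otimes e_n$ the right-hand side equals $2/n$. So the distance from
$\bv$ to $\FT(\V_D)$ is not attained.
\end{example}

Adding factors $V_j=\R$ gives the same example for every $d$ and every tree.
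The limit $(0,1)$ is non-zero although its minimal subspaces at both leaves are
$\{0\}$. This locates the gap in \cite{FHN}: bounds on the dimensions of the
extended minimal subspaces do not force a tensor to be algebraic. Testing
$e_n\otimes e_n$ against the inner product is a known device; the note on the
revision in \cite{Petitjean} uses it to obtain a non-zero limit in the bidual
of the projective tensor product.

\begin{example}\label{ex:incomplete}
Let $V_1\subset\ell^2$ consist of the finitely supported sequences, let
$V_2=\R$, and give $\V_D=V_1$ the norm of $\ell^2$. Then $\X_D=\ell^2$ is
separated, but $\FT(\V_D)=V_1$ is a proper dense subspace.
\end{example}

\subsection{The main theorem}

\begin{lemma}\label{lem:minors}
Let $X$ be a normed space, $(\ell_{ik})_{i\in I,\,k\in J}$ a family in $X^*$,
and $r\in\mathbb N$. Then $\{x\in X:\rank(\ell_{ik}(x))_{i,k}\le r\}$ is weakly
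closed.
\end{lemma}

\begin{proof}
Any $r+1$ columns are linearly independent exactly when their rows span
$\R^{r+1}$. So the set is the common zero set of the minors of order $r+1$.
Each minor is a polynomial in finitely many $\ell_{ik}(x)$, and hence is weakly
continuous.
\end{proof}

\begin{theorem}\label{thm:main}
Assume that the norms satisfy \eqref{eq:V}.
\begin{enumerate}
\item[(a)] If the $V_j$ are complete and $\X_D$ is separated, then $\FT(\V_D)$
is weakly closed in $\X_D$. In general, it is weakly closed if and only if its
weak closure $\mathcal C$ has the following two properties:
\begin{enumerate}
\item[(i)] the columns of $\M_j(\widehat\bv)$ lie in $V_j$ for all
$\bv\in\mathcal C$ and $j\in D$;
\item[(ii)] the map $\bv\mapsto\widehat\bv$ is injective on $\mathcal C$.
\end{enumerate}
\item[(b)] The set $\FT(\X_D)$ is weakly closed in $\X_D$, with no further
assumption.
\item[(c)] Let $\X_D$ be reflexive. Let $\mathcal F=\FT(\X_D)$, or let
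$\mathcal F=\FT(\V_D)$ and assume (i) and (ii). Then for each $\bv\in\X_D$
there is $\bu_{best}\in\mathcal F$ with
\[
\|\bv-\bu_{best}\|_D=\min_{\bu\in\mathcal F}\|\bv-\bu\|_D .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assume (i) and (ii), and let $\bv\in\mathcal C$. The entries of
$\M_\alpha(\widehat\bv)$ are continuous linear functionals of $\bv$ by
Lemma~\ref{lem:ext}. So Proposition~\ref{prop:alg}(b) and
Lemma~\ref{lem:minors} give
\[
\rank\M_\alpha(\widehat\bv)\le r_\alpha
\qquad\text{for all }\alpha\in T_D\setminus\{D\}.
\]
By these bounds at the leaves and by (i), Proposition~\ref{prop:alg}(a) yields
$\bu\in\V_D$ with $\widehat\bu=\widehat\bv$. By the bounds at all vertices and
Proposition~\ref{prop:alg}(b), we have $\bu\in\FT(\V_D)\subset\mathcal C$. Now
(ii) gives $\bv=\bu\in\FT(\V_D)$.

Conversely, if $\FT(\V_D)$ is weakly closed, then $\mathcal C\subset\V_D$,
where (i) and (ii) hold by Section~\ref{sec:alg}. Finally, completeness of the
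$V_j$ implies (i) by Lemma~\ref{lem:ext}, and separation implies (ii).

(b) The columns of the matrix
$(\psi(A\bv))_{\psi\in\X_\alpha^*,\,A\in\mathcal A_\alpha}$ are the vectors
$A\bv$, regarded in $\X_\alpha^{**}$. Its rank is thus
$\dim U_\alpha^{\min}(\bv)$. Apply Lemma~\ref{lem:minors} and intersect over
$\alpha$.

(c) The set $\mathcal F$ contains $0$. A minimising sequence is bounded, so a
subsequence converges weakly. The limit lies in $\mathcal F$ by (a) or (b), and
it is a minimiser because the norm is weakly lower semicontinuous.
\end{proof}

\begin{remark}
Closedness is proved for the weak topology itself, and not only along
sequences. If $\mathcal C$ is replaced by the set of weak limits of sequences
in $\FT(\V_D)$, the same proof shows that (i) and (ii) characterise weak
sequential closedness, which suffices for (c).
\end{remark}

\begin{remark}
Part (a) uses \eqref{eq:V} only through \eqref{eq:leaf} at the root, that is,
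through the condition
$\|\cdot\|_D\gtrsim\|\cdot\|_{\vee(V_1,\dots,V_d)}$ of \cite{FH}. It does not
use that the vertices are nested. Under that condition, part (a) therefore
holds for rank bounds on any family of non-empty proper subsets of $D$ that
contains the singletons.
\end{remark}

\end{document}
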